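# Online Federated Frequency Estimation: The Price of Broadcasting the Hash Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In *federated frequency estimation* (FFE), a server learns a histogram from one secure sum per round. Wu et al. (2023) studied how to correlate hash functions across rounds, and left open the online setting in which the frequencies vary. There, hash functions broadcast in earlier rounds can influence later data.

Suppose that the histogram moves by at most $\Delta$ in $\ell_1$ per round, and that all clients in a round apply the same broadcast encoder. After $O(1/\Delta)$ initial rounds, the server must report the current histogram with $\ell_\infty$-error $\tau$. For non-interactive protocols, with domain size and clients per round at least a fixed polynomial in $1/\tau$, we show that the optimal number of bits per client is
$$1+\min\{\Delta\,\tau^{-6/5},\ \sqrt{\Delta}/\tau\}$$
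up to logarithmic factors. For data fixed in advance it is $1+\Delta/\tau$. At $\Delta=\tau$, the $\tau^{-1}$ guarantee of earlier sketches therefore improves to $\tau^{-1/5}$, and no further if the data can react to past broadcasts. The optimal protocol takes a fresh sketch of a shared sketch. The non-interactive bounds extend to windows of every length. For interactive protocols we prove a weaker polynomial lower bound, of order $\tau^{-1/6}$ at $\Delta=\tau$.

## 1 Introduction

Consider a server that wants the histogram of the items held by a population of clients. Clients arrive in rounds of $n$, and each holds one item from a domain of size $d$. Under *Secure Summation* (SecSum) (Bonawitz et al., 2017), each client encodes its item as an element of a finite abelian group, and the server sees only the sum for the round. The communication cost is the number of bits in one group element.

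For a single round, CountSketch (Charikar et al., 2002) is nearly optimal in the worst case (Chen et al., 2022). For $M$ rounds, Wu et al. (2023) compare three hash designs. SharedSketch reuses its hash functions, FreshSketch redraws them, and HybridSketch reuses the buckets but redraws the signs. HybridSketch estimates the average of the $M$ histograms to $\ell_\infty$-error $\tau$ with about $1/(\tau\sqrt M)$ bits. Gascón et al. (2023) show that this is optimal when $n$ is large and the rounds are unrelated.

Wu et al. close by asking about an online setting with varying frequencies. When consecutive histograms are close, reusing a hash function is attractive, because subtracting two sketches cancels everything that did not change. But a hash function must be broadcast before clients can use it. From then on it is public, and later data may depend on it. Fresh hash functions avoid this dependence and lose the cancellation. We determine the best compromise for non-interactive sketching.

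**Contributions.** Let the histogram move by at most $\Delta$ in $\ell_1$ per round. After $O(1/\Delta)$ initial rounds, the server must estimate the average over the last $w$ rounds. We call the data *reactive* if they may depend on the encoders of earlier rounds. As in Wu et al., all clients in a round use the same encoder. The bounds below omit logarithmic factors and an additive $1$. The lower bounds assume that $\tau$ is small, $d\ge\tau^{-2}$ and $n\ge\tau^{-4}$.

1. We give a non-interactive protocol, NestedSketch, that handles reactive data with
$$\frac{\Delta}{\tau}\cdot\min\{\tau^{-1/5},\ (w\Delta)^{-1/2}\}$$
bits per client (Theorem 4).

2. We prove a matching lower bound for non-interactive protocols, over any finite abelian group and with any decoder. For interactive protocols and $w\Delta\le1$, we prove the lower bound $(\Delta/\tau)\min\{\tau^{-1/6},(w\Delta)^{-1/3}\}$ (Theorem 6).

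3. As a benchmark, we show that data fixed in advance cost $(\Delta/\tau)\min\{1,(w\Delta)^{-1/2}\}$ bits (Proposition 2). Reactive data thus cost polynomially more on short windows, and nothing more on windows longer than $1/\Delta$.

Our reactive data are the analogue of the white-box adversary of Ajtai et al. (2022). That work limits memory, whereas our server has unlimited memory and few new measurements per round. Dynamic estimation (Dharangutte and Musco, 2021; Gokhale et al., 2026) also exploits slow change, but applies new queries to differences between states. Here a past round cannot be queried again. Dynamic compressed sensing (e.g., Charles et al., 2015) gives $\ell_2$ guarantees for sparse signals from a restricted isometry at each step. In our regime a single round has too few measurements to recover the heavy items. We credit individual techniques where they are used.

All proofs are in the appendices.

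## 2 Online FFE and a Benchmark with Oblivious Data

**Online FFE.** There are $M$ rounds, each with $n$ new clients. Let $f^{(m)}\in\mathbb R^d$ be the empirical frequency vector of round $m$. For a known $\Delta\in(0,2]$, we assume
$$\|f^{(m)}-f^{(m-1)}\|_1\le\Delta .$$
The case $\Delta=2$ places no restriction on the data. For a sequence of vectors $v^{(m)}$, write
$$\operatorname{avg}_t v^{(m)}:=\frac1t\sum_{k=0}^{t-1}v^{(m-k)}.$$
The target is $\operatorname{avg}_w f^{(m)}$ for a given window length $w$. So $w=1$ asks for the current histogram, and $w=M$ asks for the global frequency vector of Wu et al.

Let $S$ be the power of two with $2\le S\Delta<4$. A *scale* is a power of two $s\le S$. We assume $M\ge m_0:=\max\{w,8S\}$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $d,n,M,1/\tau$ and the inverse failure probability.

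**Sketching Protocols.** In a *$B$-bit sketching protocol*, with $B\ge1$ an integer, round $m$ has three steps.

1. The environment fixes the clients' items.
2. The server broadcasts a map $\mathrm{enc}_m:[d]\to G_m$, where $G_m$ is an abelian group of size at most $2^B$.
3. The server receives the sum $Y_m$ of the $n$ encoded items and outputs an estimate $\hat f^{(m)}$.

The protocol is *non-interactive* if all encoders are drawn in advance, from any joint distribution, and revealed one round at a time. The three sketches of Wu et al. are of this kind. An *interactive* protocol may choose $\mathrm{enc}_m$ using $Y_1,\dots,Y_{m-1}$.

An *oblivious* environment fixes all data in advance. A *reactive* environment may choose round $m$ using its own coins and $\mathrm{enc}_1,\dots,\mathrm{enc}_{m-1}$. Both must always obey the drift bound.

**Definition 1 ($(\tau,p)$-correctness).** A protocol is $(\tau,p)$-correct for a class of environments if, against each of them, with probability at least $1-p$,
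$$\|\hat f^{(m)}-\operatorname{avg}_w f^{(m)}\|_\infty\le\tau\qquad\text{for all } m_0\le m\le M.$$

**Baseline: Sliding Windows.** One can run the sketches of Wu et al. on the most recent rounds. Lengthening the window to $\tau/\Delta$ rounds adds bias $O(\tau)$, so the resulting worst-case guarantee is
$$\tilde O\Big(1+\frac{1}{\tau\sqrt{\max\{w,\tau/\Delta\}}}\Big)\ \text{bits}.\tag{1}$$
For $w=1$ and $\Delta\ge\tau$, this is no better than solving every round separately.

**Staggered Sketch.** Oblivious data allow a simple improvement. It adds a random time shift for each item to the dyadic telescoping used in continual counting (Dwork et al., 2010) and difference estimators (Woodruff and Zhou, 2021).

One row of the sketch gives every item $i$ a bucket $\pi(i)\in[W]$ and a phase $u(i)\in\mathbb Z_S$, all independent and uniform. In round $m$, a client holding $i$ adds $1$ to counter $(s,\pi(i))$ for each scale $s$ with $u(i)\equiv m \pmod s$.

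To estimate $f_j^{(m)}$, let $y_s^{(k)}$ be counter $(s,\pi(j))$ of round $k$, divided by $n$. Let $m_s$ be the last round up to $m$ that is congruent to $u(j)$ modulo $s$. The row's estimate is
$$y_S^{(m_S)}+\sum_{\text{scales } s<S}\big(y_s^{(m_s)}-y_s^{(m_{2s})}\big),\tag{2}$$
and the server takes the median over independent rows.

**Proposition 2 (Oblivious data).** *Let $B_0:=(\Delta/\tau)\min\{1,(w\Delta)^{-1/2}\}$.*

*(a) There is a non-interactive sketching protocol with $\tilde O(1+B_0)$ bits that is $(\tau,p)$-correct for oblivious environments.*

*(b) If $d\ge1/\tau$ and $n\ge\tau^{-2}$, then $(\tau,1/20)$-correctness for oblivious environments requires $B\ge cB_0$. This holds even if the server may interactively request an arbitrary $B$-bit function of each round's data.*

## 3 Nested Sketch for Reactive Data

A reactive environment knows which items collide in (2) and can concentrate its drift on them. We therefore use shared measurements only through properties that hold for all inputs.

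**The Shared Layer.** Fix a width $W$, and let $\lambda:=\ln(dM/p)$. For each scale $s$, take matrices $A_{s,1},\dots,A_{s,s}\in\{\pm1\}^{W\times d}$, extended periodically by $A_{s,k+s}=A_{s,k}$. For an interval $I$ of at most $s$ rounds, let $A_{s,I}$ stack the matrices $A_{s,k}$ with $k\in I$. Put
$$\Phi_s:=\frac{A_{s,\{1,\dots,s\}}}{\sqrt{sW}},\qquad \Phi_*:=I_d .$$
Every $\Phi_s$ has unit columns.

**Lemma 3 (Shared matrices).** *The matrices can be chosen so that, with $\gamma=C\sqrt\lambda$, for all scales $s$, all such intervals $I$ and all $v\in\mathbb R^d$,*
$$\Big|\,\|A_{s,I}v\|_2-\sqrt{|I|W}\,\|v\|_2\Big|\le\gamma\|v\|_1,\tag{3}$$
$$\|\Phi_s^\top\Phi_sv-v\|_\infty\le\frac{\gamma\|v\|_1}{\sqrt{sW}}.\tag{4}$$

We fix such matrices, and the environment may know them from the start. Property (4) is the incoherence guarantee behind deterministic point queries (Nelson et al., 2014).

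**The Fresh Layer.** The server needs $s$ rounds to read all rows of $\Phi_s$, so its readings are out of date. In every round it also takes a fresh random sketch of $\Phi_sf^{(m)}$, which corrects them without bias.

---

**Algorithm 1: NestedSketch, round $m$**

*Parameters.* Let $q:=(W/\Delta)^{1/3}$. Let $T$ be the first of $w,2w,4w,\dots$ with $qT\Delta\ge1$, and let $\mathcal T$ be the set of earlier terms of this sequence. For $t\in\mathcal T$, let $s(t)$ be the power of two in $[qt,2qt)$.

1. For every scale $s$ and for $s=*$, the server broadcasts a fresh uniform sign matrix $E_s$ with $W$ rows and as many columns as $\Phi_s$ has rows.
2. Through SecSum, the server obtains all the vectors $A_{s,m}f^{(m)}$ and $E_s\Phi_sf^{(m)}$. A client holding $i$ sends the $i$-th columns of these matrices, scaled to integers.
3. By a deterministic rule, the server finds probability vectors $y^{(1)},\dots,y^{(m)}$ that obey the drift bound and satisfy $A_{s,k}y^{(k)}=A_{s,k}f^{(k)}$ for all scales $s$ and all $k\le m$. It sets $\tilde f^{(m)}:=y^{(m)}$.
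4. For every scale $s$ and for $s=*$, it computes
$$z_s^{(m)}:=\Phi_s^\top\Phi_s\tilde f^{(m)}+\frac1W(E_s\Phi_s)^\top E_s\Phi_s\big(f^{(m)}-\tilde f^{(m)}\big).$$
5. If $m\ge m_0$, it outputs
$$\hat f^{(m)}:=\operatorname{avg}_Tz_*^{(m)}+\sum_{t\in\mathcal T}(\operatorname{avg}_t-\operatorname{avg}_{2t})\,z_{s(t)}^{(m)} .$$

---

Step 3 is a linear program, and the true sequence is feasible. The outputs are functions of past data and broadcasts, so publishing them tells a reactive environment nothing new.

**Theorem 4 (Error bound for NestedSketch).** *Let $W\ge\lambda$. Against every reactive environment, with probability at least $1-p$, for all $m_0\le m\le M$,*
$$\|\hat f^{(m)}-\operatorname{avg}_wf^{(m)}\|_\infty\le C\lambda^2\min\Big\{\Big(\frac\Delta W\Big)^{5/6},\ \frac1W\sqrt{\frac\Delta w}\Big\}.$$
*Each client sends $O(W\log(2S)\log(nSW))$ bits. Hence $(\tau,p)$-correctness is achieved with*
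$$\tilde O\big(1+\min\{\Delta\tau^{-6/5},\ \sqrt{\Delta/w}\,/\tau\}\big)\ \text{bits}.$$

The main step is a deterministic bound on the preliminary estimate $\tilde f^{(m)}$.

**Lemma 5 (Preliminary estimate).** *For every sequence obeying the drift bound and every round $m$,*
$$\|f^{(m)}-\tilde f^{(m)}\|_2\le\frac{580\gamma}{\sqrt{W\min\{m,S\}}}.$$
*Moreover, for every scale $s\le m/2$,*
$$\|\Phi_s(f^{(m)}-\tilde f^{(m)})\|_2\le72\gamma\Delta\sqrt{s/W}.$$

The first bound resembles the time-averaged guarantees for tracking a linear predictor (Herbster and Warmuth, 2001), but it holds in every round. The second says that the error is much smaller when viewed through a matrix with a short period. This is what makes a fresh sketch of $\Phi_sf^{(m)}$ accurate.

**The Exponent.** Ignore logarithms. The correction at length $t$ has $\ell_1$-norm at most $t\Delta$. Estimating it through $\Phi_s$ gives bias $t\Delta/\sqrt{sW}$ and noise $(\Delta/W)\sqrt{s/t}$. The long average has noise $\sqrt{\Delta/T}/W$. With $s=qt$ and $t\le T=1/(q\Delta)$, all three are at most $\sqrt q\,\Delta/W$ when $q^3=W/\Delta$.

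**Nested Sketch vs. Hybrid Sketch.** For $w=1$ and $\Delta=\tau$, the baseline (1) is $\tilde O(\tau^{-1})$, while Theorem 4 gives $\tilde O(\tau^{-1/5})$. For the global frequency vector, with $w=M\ge8S$, Theorem 4 replaces the worst-case term $1/(\tau\sqrt M)$ by $\sqrt\Delta/(\tau\sqrt M)$. Proposition 2(b) shows that this is optimal for large $d$ and $n$.

## 4 Lower Bounds for Reactive Data

We now show that no other non-interactive hash design improves on the exponent $6/5$.

**Theorem 6 (Lower bound).** *There is an absolute constant $\tau_0>0$ such that the following holds. Let $\tau\le\tau_0$, $d\ge\tau^{-2}$, $n\ge\tau^{-4}$ and $w\Delta\le1$. Every $B$-bit sketching protocol that is $(\tau,1/20)$-correct for reactive environments satisfies*
$$B\ge\frac{c}{\sqrt{\ln(1/\tau)}}\cdot\frac\Delta\tau\cdot H,$$
*where one may take:*

*(a) $H=\min\{\tau^{-1/5},(w\Delta)^{-1/2}\}$ if the protocol is non-interactive;*

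*(b) the same $H$ for interactive protocols, if $w=1$ and $\tau\le\Delta^{5/2}$;*

*(c) $H=\min\{\tau^{-1/6},(w\Delta)^{-1/3}\}$ for interactive protocols in general.*

Proposition 2(b) covers the case $w\Delta>1$. Together with Theorem 4, this gives the following.

**Corollary 7 (Optimal communication).** *Let $\tau\le\tau_0$, $d\ge\tau^{-2}$ and $n\ge\tau^{-4}$. For every $w$, the least cost of a non-interactive sketching protocol that is $(\tau,1/20)$-correct for reactive environments is*
$$\tilde\Theta\big(1+\min\{\Delta\tau^{-6/5},\ \sqrt{\Delta/w}\,/\tau\}\big).$$

**The Hard Instance.** We outline case (a), ignoring constants and logarithms. Over $1/\Delta$ rounds, the environment builds Gaussian noise of size $1/D$ on $D\approx B/\Delta$ items. This is more than the server can measure in that time. It then raises one item by $\tau$ over $t$ rounds. Each increment is projected onto the kernel of all earlier measurements, so repeating a measurement does not reveal it.

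Projection can increase the $\ell_1$-norm by a factor $\sqrt D$, which forces $t\approx\tau\sqrt D/\Delta$. New measurements see the increase through the noise, with total signal-to-noise ratio $(\tau D)^2\,tB/D$. This stays below one until $B\approx\Delta\tau^{-6/5}$.

Hiding inputs in the kernel of a sketch is the idea behind the attack of Hardt and Woodruff (2013). The averaging in our divergence bound follows Arias-Castro et al. (2013).

**From Groups to Subspaces.** This outline treats encoders as real linear maps, whereas SecSum works in a finite group. The next lemma connects the two. It plays the role of the lifting theorem of Gribelyuk et al. (2025), which uses discrete Gaussians for integer sketches. A band-limited rounding kernel makes our reduction exact.

**Lemma 8 (Rounding).** *For all integers $B,D\ge1$ there is a randomized map $\mathrm{Round}:\mathbb R^D\to\mathbb Z^D$, with $\mathbb E\|\mathrm{Round}(y)-y\|_1\le CDB$ for all $y$, that has the following property. For every homomorphism $\phi$ from $\mathbb Z^D$ to an abelian group of size at most $2^B$, there is a subspace $V\subseteq\mathbb R^D$ of dimension at most $B$ such that the law of $\phi(\mathrm{Round}(y))$ depends only on the orthogonal projection of $y$ onto $V$.*

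The map does not depend on $\phi$, so the environment can apply it before seeing the encoder.

## 5 Concluding Remarks

For large domains and rounds, we determined the cost of non-interactive sketching in online FFE up to logarithmic factors. Slow drift allows polynomial savings over the known multi-round guarantees. On short windows, part of these savings is lost when the data can depend on earlier broadcasts.

For interactive protocols and short windows, our bounds leave a gap outside case (b) of Theorem 6. At $w=1$ and $\Delta=\tau$, it lies between $\tau^{-1/6}$ and $\tau^{-1/5}$. Theorem 6 also allows a computationally unbounded environment, and it does not cover encoders that differ between clients or use private coins. Finally, our drift bound concerns empirical histograms, so sampling fluctuations count toward $\Delta$. We have not studied differential privacy in this setting.

## A Missing Proofs for Section 2

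### A.1 Proof of Proposition 2(a)

For $w\Delta>1$, the claim follows from Theorem 4, whose proof does not use this proposition. So let $w\Delta\le1$. It suffices to estimate $f^{(m)}$ for every $m\ge S$ and average the estimates.

Fix $j$ and $m$, and condition on $\pi(j)$ and $u(j)$. We have $m_1=m$ and $m_s-m_{2s}\in\{0,s\}$. Item $j$ appears in every reading in (2), and its contributions telescope to $f_j^{(m)}$.

Any other item appears in both readings at a scale $s<S$ with probability $1/(sW)$, and otherwise in neither. It appears in the reading at scale $S$ with probability $1/(SW)$. The expected absolute error is therefore at most
$$\frac1{SW}+\sum_{s<S}\frac{\|f^{(m_s)}-f^{(m_{2s})}\|_1}{sW}\le\frac{\Delta\log_2(2S)}W .$$
Take $W=\lceil4\Delta\log_2(2S)/\tau\rceil$. By Markov's inequality, a row errs by more than $\tau$ with probability at most $1/4$. The median of $O(\log(dM/p))$ rows is then accurate for all $j$ and $m$ with probability at least $1-p$. Each row has $W\log_2(2S)$ counters, which can be summed modulo $n+1$. ∎

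### A.2 Proof of Proposition 2(b)

Let $D:=240SB$ and $K:=\max\{1,\lfloor w/(2S)\rfloor\}$. Since $S<4/\Delta$ and $K\le\max\{1,w\Delta\}$, it suffices to show $D\ge1/(320\tau\sqrt K)$. Suppose this fails. Then $2D+1\le d$ and $2DS\le n$.

**The Instance.** Use items $(i,+)$ and $(i,-)$ for $i\in[D]$, and one dummy item. Let $\nu:=\lfloor n/(2DS)\rfloor$. In a round with sign vector $\zeta\in\{\pm1\}^D$ and amplitude $a\in\{0,\dots,S\}$, item $(i,\pm)$ is held by $\nu(S\pm a\zeta_i)$ clients. The other clients hold the dummy.

The amplitude is zero until the final $K$ blocks of rounds. Block $k$ uses an independent uniform sign vector $\zeta^{(k)}$.

- If $w\ge2S$, each block has $2S$ rounds, with amplitudes $1,\dots,S,S-1,\dots,0$.
- If $w<2S$, the single block has $3S$ rounds. The amplitude rises to $S$ in unit steps and stays there.

The drift is at most $2D\nu/n\le1/S\le\Delta$. In both cases, coordinate $(i,+)$ of $\operatorname{avg}_wf^{(M)}$ is a known constant plus a known multiple of $\Sigma_i:=\sum_k\zeta_i^{(k)}$. Since $\nu S/n\ge1/(4D)$, this multiple is at least $1/(16DK)$. A $\tau$-accurate output therefore determines each $\Sigma_i$ to within $16DK\tau<\sqrt K/20$.

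**The Posterior.** Fix the protocol's coins so that it fails with probability at most $1/20$ on this distribution. The transcript $\Pi$ takes at most $2^{3SKB}$ values. The inputs producing a given transcript form a product set over the blocks, so the blocks are independent given $\Pi$.

Let $b_{ik}:=\mathbb E[\zeta_i^{(k)}\mid\Pi]$. By Pinsker's inequality and the independence of the signs,
$$\frac12\sum_{i,k}\mathbb E\,b_{ik}^2\le\sum_{i,k}I(\zeta_i^{(k)};\Pi)\le3SKB .$$
Hence some $i$ has $\mathbb E\sum_kb_{ik}^2\le K/40$. With probability at least $0.9$, the transcript then satisfies $\sum_kb_{ik}^2\le K/4$.

Condition on such a transcript, and let $X$ be the difference of two independent copies of $\Sigma_i$. It is a sum of independent symmetric variables with values in $\{0,\pm2\}$. Its variance is $v=2\sum_k(1-b_{ik}^2)\ge1.5K$, and $\mathbb EX^4\le3v^2+4v\le6v^2$. The Paley–Zygmund inequality gives
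$$\mathbb P\{|X|>\sqrt K/10\}\ge0.99^2/6>0.16 .$$
So any estimate misses $\Sigma_i$ by more than $\sqrt K/20$ with conditional probability at least $0.08$. The protocol fails with probability at least $0.072>1/20$, a contradiction. ∎

## B Missing Proofs for Section 3

### B.1 Proof of Lemma 3

Choose all entries independently and uniformly. We use Theorem 1.4 of Liaw et al. (2016), specialized to sign matrices. If $A$ is a uniform $N\times d$ sign matrix and $U\subset\mathbb R^d$ is bounded, then with probability at least $1-e^{-x^2}$,
$$\sup_{v\in U}\big|\|Av\|_2-\sqrt N\|v\|_2\big|\le C\Big(\mathbb E\sup_{v\in U}\langle g,v\rangle+x\sup_{v\in U}\|v\|_2\Big),\qquad g\sim\mathcal N(0,I_d).$$
For the unit $\ell_1$-ball, the right side is at most $C(\sqrt{2\ln(2d)}+x)$. There are at most $2S^2$ distinct matrices $A_{s,I}$, and each has independent rows. Taking $x=C\sqrt\lambda$ and a union bound gives (3) with probability at least $0.9$.

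The diagonal entries of $\Phi_s^\top\Phi_s$ equal $1$, and each other entry is an average of $sW$ independent signs. By Hoeffding's inequality, with probability at least $0.9$, all off-diagonal entries at all scales have magnitude at most $\gamma/\sqrt{sW}$. This gives (4). ∎

### B.2 Proof of Lemma 5

We first bound the effect of reading different rows at different times.

**Lemma 9.** *Let $t\le s$ be scales, let $I=\{e-t+1,\dots,e\}$, and let $(v_k)_{k\in I}$ satisfy $A_{s,k}v_k=0$. Suppose that for every scale $b<t$, whenever $k,k-b\in I$,*
$$\|v_k-v_{k-b}\|_2\le\alpha\sqrt{b/W},\qquad\|v_k-v_{k-b}\|_1\le\beta b .$$
*Then $\|A_{s,I}v_e\|_2\le2t(\alpha+\gamma\beta)$.*

*Proof.* We induct on $t$. For $t=1$ the left side is zero. Otherwise split $I$ into halves $I_1,I_2$, ending at $e'=e-t/2$ and $e$. Then
$$A_{s,I}v_e=\big(A_{s,I_1}v_{e'},\ A_{s,I_2}v_e\big)+\big(A_{s,I_1}(v_e-v_{e'}),\ 0\big).$$
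By induction, the first vector has norm at most $\sqrt2\,t(\alpha+\gamma\beta)$. By (3), the second has norm at most $(t/2)(\alpha+\gamma\beta)$. Finally, $\sqrt2+1/2<2$. ∎

Fix $m$, and let $r_k:=f^{(k)}-y^{(k)}$ for the sequence found in step 3 of round $m$. Then
$$A_{s,k}r_k=0,\qquad\|r_k\|_1\le2,\qquad\|r_k-r_{k-1}\|_1\le2\Delta .$$

**Increments of the Error.** Let $\alpha:=34\gamma\Delta$. We show by induction on the scale $s$ that
$$\|r_k-r_{k-s}\|_2\le\alpha\sqrt{s/W}\qquad\text{for }2s\le k\le m.\tag{5}$$
Put $v_i:=r_i-r_{i-s}$ for $s<i\le m$. Periodicity gives $A_{s,i}v_i=0$, and $\|v_i\|_1\le2s\Delta$.

If $s\le64$, apply (3) with $I=\{k\}$. This gives $\|v_k\|_2\le2\gamma s\Delta/\sqrt W\le\alpha\sqrt{s/W}$.

If $s>64$, let $t:=s/64$ and $I:=\{k-t+1,\dots,k\}$. For a scale $b<t$ and $i,i-b\in I$,
$$v_i-v_{i-b}=(r_i-r_{i-b})-(r_{i-s}-r_{i-s-b}).$$
Since $i-s>s-t\ge2b$, the induction hypothesis applies to both terms. So Lemma 9 applies with parameters $2\alpha$ and $4\Delta$. Combining it with (3),
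$$\sqrt{tW}\,\|v_k\|_2\le2t(2\alpha+4\gamma\Delta)+2\gamma s\Delta=t(4\alpha+136\gamma\Delta)=8t\alpha .$$
As $8\sqrt t=\sqrt s$, this proves (5).

**The Error Through $\Phi_s$.** Let $m\ge2s$ and $I=\{m-s+1,\dots,m\}$. Every $k\in I$ and scale $b<s$ satisfy $k\ge2b$. By (5), Lemma 9 applies to $(r_k)$ with parameters $\alpha$ and $2\Delta$, so
$$\|A_{s,I}r_m\|_2\le72\gamma s\Delta.\tag{6}$$
The matrix $A_{s,I}$ is a row permutation of $\sqrt{sW}\,\Phi_s$. This proves the second bound. For $s=1$, (6) holds for all $m\ge1$, since its left side is zero.

**The Full Error.** Let $s$ be the largest scale with $s\le\max\{1,m/2\}$. Then $s\ge\min\{m,S\}/4$. By (3), (6) and $s\Delta<4$,
$$\sqrt{sW}\,\|r_m\|_2\le72\gamma s\Delta+2\gamma\le290\gamma .$$
This proves the first bound. ∎

### B.3 Proof of Theorem 4

Since $W\ge\lambda\ge2\ge\Delta$, we have $q\ge1$. For $t\in\mathcal T$ we have $qt<1/\Delta$, so $s(t)\le S$ is a valid scale. If $\mathcal T$ is nonempty, then also $T\le S$.

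**Noise.** Define $\xi_s^{(k)}:=z_s^{(k)}-\Phi_s^\top\Phi_sf^{(k)}$. Condition on the environment's coins and all broadcasts before round $k$. This fixes $r:=f^{(k)}-\tilde f^{(k)}$, because step 3 does not use the fresh matrices.

Coordinate $j$ of $W\xi_s^{(k)}$ is then a sum of $W$ independent copies of
$$X=\langle\epsilon,\Phi_se_j\rangle\langle\epsilon,\Phi_sr\rangle-\langle\Phi_se_j,\Phi_sr\rangle,$$
where $\epsilon$ is a uniform sign vector. Let $\rho_k$ be the deterministic bound on $\|\Phi_sr\|_2$ from Lemma 5. The variable $X$ is a centered product of two subgaussian variables, and $\|\Phi_se_j\|_2=1$. Hence $\mathbb Ee^{\theta X}\le e^{C\theta^2\rho_k^2}$ for $|\theta|\le c/\rho_k$.

Multiply these conditional bounds over an interval $J$ of rounds, and apply Markov's inequality with
$$|\theta|=c\sqrt{\frac{\lambda}{W\sum_{k\in J}\rho_k^2}}.$$
This value is admissible because $W\ge\lambda$. With probability at least $1-2e^{-3\lambda}$,
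$$\Big|\frac1{|J|}\sum_{k\in J}\big(\xi_s^{(k)}\big)_j\Big|\le\frac C{|J|}\sqrt{\frac\lambda W\sum_{k\in J}\rho_k^2}.\tag{7}$$
The algorithm uses at most $dM^2$ such scalar averages. So (7) holds for all of them with probability at least $1-p$, and we assume this from now on.

**The Long Average.** Let $J$ be the last $T$ rounds up to $m\ge m_0$. Then
$$\sum_{k\in J}\frac1{\min\{k,S\}}\le\frac{C\lambda T}S .$$
Indeed, if $T\le7S$, every $k\in J$ exceeds $S$. Otherwise the sum is at most $T/S+\ln(eS)$. By (7) and the first bound of Lemma 5,
$$\|\operatorname{avg}_Tz_*^{(m)}-\operatorname{avg}_Tf^{(m)}\|_\infty\le\frac{C\lambda^{3/2}}W\sqrt{\frac\Delta T}.\tag{8}$$
Put $\varepsilon:=\sqrt q\,\Delta/W=(\Delta/W)^{5/6}$. Since $qT\Delta\ge1$, we have $\sqrt{\Delta/T}/W\le\varepsilon$. If $T=w$, then (8) is the claimed error bound. If $T>w$, then $qw\Delta<1$, so the minimum in the theorem equals $\varepsilon$. In that case it remains to bound the corrections.

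**The Corrections.** The target telescopes as
$$\operatorname{avg}_wf^{(m)}=\operatorname{avg}_Tf^{(m)}+\sum_{t\in\mathcal T}\delta_t,$$
where
$$\delta_t:=(\operatorname{avg}_t-\operatorname{avg}_{2t})f^{(m)}=\frac1{2t}\sum_{k=0}^{t-1}\big(f^{(m-k)}-f^{(m-k-t)}\big).$$
Thus $\|\delta_t\|_1\le t\Delta$. With $s=s(t)$, the error in the estimate of $\delta_t$ is
$$(\Phi_s^\top\Phi_s-I)\delta_t+(\operatorname{avg}_t-\operatorname{avg}_{2t})\xi_s^{(m)}.$$
By (4) and $tW<W/(q\Delta)=q^2$, the first term has $\ell_\infty$-norm at most
$$\frac{\gamma t\Delta}{\sqrt{qtW}}=\frac{\gamma\Delta}W\sqrt{\frac{tW}q}\le\gamma\varepsilon .$$
All rounds in the second term exceed $m-T\ge7S\ge2s$. By (7) and the second bound of Lemma 5, that term has $\ell_\infty$-norm at most
$$C\sqrt{\frac\lambda{tW}}\cdot\gamma\Delta\sqrt{\frac sW}\le C\lambda\varepsilon .$$
There are $O(\lambda)$ corrections. Together with (8), the total error is at most $C\lambda^2\varepsilon$.

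**Communication.** Each round uses $O(W\log(2S))$ integer counters. Their sums have magnitude at most $nSW$, so they can be computed modulo $2nSW+1$. Solving the error bound for $W$ gives the last claim. ∎

## C Missing Proofs for Section 4

### C.1 Proof of Lemma 8

Let $\psi$ be the fourfold convolution of the indicator of $[-1/4,1/4]$, scaled so that $\psi(0)=1$. It is even, twice continuously differentiable, and zero outside $(-1,1)$. It is the Fourier transform of a probability density $k(x)\propto(\sin(\pi x/2)/x)^4$.

Let $\rho:=1/(2B+2)$. Round a real number $y$ to an integer $Z$ with $\mathbb P\{Z=z\}=\rho\,k(\rho(z-y))$. For $|\xi|\le1/2$, Poisson summation gives
$$\sum_{z\in\mathbb Z}\rho\,k(\rho(z-y))\,e^{2\pi i\xi z}=\sum_{l\in\mathbb Z}e^{2\pi i(\xi-l)y}\,\psi\Big(\frac{\xi-l}\rho\Big)=e^{2\pi i\xi y}\,\psi(\xi/\rho).$$
Setting $\xi=0$ shows that the probabilities sum to one. Differentiating twice at zero gives $\mathbb E(Z-y)^2=|\psi''(0)|/(2\pi\rho)^2=O(B^2)$. Let $\mathrm{Round}$ act independently on each coordinate. This gives the $\ell_1$ bound.

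For each character $\chi$ of the group, there is a unique $\xi\in(-1/2,1/2]^D$ with $\chi(\phi(z))=e^{2\pi i\langle\xi,z\rangle}$ for all $z$. These frequencies form a group modulo $\mathbb Z^D$, of size at most $2^B$. Call a frequency *short* if $\|\xi\|_\infty<\rho$, and let $V$ be the real span of the short frequencies.

If $B+1$ short frequencies were linearly independent, their $2^{B+1}$ subset sums would be distinct frequencies in $(-1/2,1/2)^D$. This is impossible, so $\dim V\le B$.

Finally,
$$\mathbb E\,\chi(\phi(\mathrm{Round}(y)))=e^{2\pi i\langle\xi,y\rangle}\prod_{l=1}^D\psi(\xi_l/\rho).$$
This vanishes unless $\xi$ is short, and in that case it depends only on the projection of $y$ onto $V$. These Fourier coefficients determine the law. ∎

### C.2 The Hard Instance

Assume that $d\ge\tau^{-2}$, $n\ge\tau^{-4}$, and $\tau$ is sufficiently small. For a $B$-bit sketching protocol and a positive integer $R\le S$, define
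$$\ell:=2\sqrt{\ln(1/\tau)},\qquad h:=\frac{64\cdot10^4\,\ell B\tau}\Delta,\qquad D:=10^4RB,\qquad t:=\max\Big\{w,\Big\lceil\frac{384\tau\sqrt D}\Delta\Big\rceil\Big\}.$$
These definitions give
$$D=\frac{hR\Delta}{64\ell\tau}\le\frac h{16\ell\tau}.\tag{9}$$

**Lemma 10.** *Suppose that $1\le h\le\tau^{-1/5}$ and $h^2t\le R$, and that at least one of the following holds:*

*(i) the protocol is non-interactive;*

*(ii) $t=1$;*

*(iii) $384D\tau\le1$.*

*Then the protocol is not $(\tau,1/20)$-correct for reactive environments.*

*Proof.* Suppose that it is correct. Set
$$\mu:=\frac1{4D},\qquad\sigma:=\frac\tau h,\qquad a:=24\tau,\qquad\eta:=\frac{\tau^{6/5}}{16}.$$
By (9), $D\le\tau^{-6/5}$. Since $B\ge1$, we have $\Delta\ge\tau/h\ge\tau^{6/5}$. Therefore
$$\eta\le\min\{\tau,\ \mu/4,\ \Delta/16\},\qquad\sigma\ell D=R\Delta/64\le1/16 .\tag{10}$$

**The Process.** We use items $1,\dots,D$ and a dummy item $D+1$, which is held by all remaining clients. If $Z\in\mathbb Z^D$ lists the counts of the first $D$ items, then
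$$Y_m=n\,\mathrm{enc}_m(D+1)+\phi_m(Z),\qquad\phi_m(Z):=\sum_{i=1}^DZ_i\big(\mathrm{enc}_m(i)-\mathrm{enc}_m(D+1)\big).$$

The environment acts in the last $N:=R+t+w-1\le3R$ rounds, which we renumber $1,\dots,N$. In all earlier rounds, each of the $D$ items has count $\lfloor n\mu\rfloor$.

Let $V_m$ be the subspace that Lemma 8 assigns to $\phi_m$. Let $P_m$ be the orthogonal projector onto $(V_1+\dots+V_m)^\perp$, with $P_0=I$. The projectors $Q_m:=P_{m-1}-P_m$ are mutually orthogonal and have rank at most $B$.

Fix $\theta\in\{0,1\}$. Draw $g\sim\mathcal N(0,I_D)$ and an independent uniform $j\in[D]$. Let $\kappa=1$ if (i) or (ii) holds, and $\kappa=0$ otherwise. With $\alpha_m:=\min\{m/R,1\}$, define
$$x_m:=\mu\mathbf 1+\alpha_m\sigma g+\frac at\sum_{l=R+1}^{\min\{m,R+t\}}\Big(\theta P_{l-1}e_j+\kappa\,|P_{l-1}e_j|\Big),\tag{11}$$
where the absolute value is entrywise. The counts in round $m$ are $Z_m:=\mathrm{Round}(nx_m)$, with fresh rounding coins. This uses only encoders from earlier rounds. The vector $x_m$ is constant over the last $w$ rounds.

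The formula for $Y_m$ makes sense for every integer vector $Z_m$, so this process is always defined. Write $\mathbb P_\theta$ for its law.

**Validity.** Let $\mathcal G$ be the event that $\|g\|_\infty\le\ell$ and $\|Z_m/n-x_m\|_1\le\eta$ for all $m$. By a Gaussian tail bound, Lemma 8 and Markov's inequality,
$$\mathbb P_\theta(\mathcal G^c)\le2D\tau^2+\frac{CNDB}{n\eta}=O(\tau^{2/5})\le0.01,$$
where we used $NB\le D$. The initial frequencies are also within $D/n\le\eta$ of $x_0=\mu\mathbf 1$. On $\mathcal G$, (10) gives three facts.

- *Nonnegativity.* Each entry of $\sigma g$ has magnitude at most $\mu/4$. The last term of (11) is nonnegative if $\kappa=1$. If $\kappa=0$, its entries are at least $-a\ge-\mu/4$, by (iii). Hence $Z_m\ge0$.
- *Drift.* We have $\|x_m-x_{m-1}\|_1\le\sigma\ell D/R=\Delta/64$ for $m\le R$. Afterwards the bound is $2a\sqrt D/t\le\Delta/8$. Including rounding and the dummy item, the drift is at most $2(\Delta/8+2\eta)\le\Delta$.
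- *Total mass.* Since $t\Delta\le S\Delta<4$, we have $\|Z_m/n\|_1\le1/4+1/16+t\Delta/8+\eta<1$.

The actual environment follows the process until a step would be invalid, and then repeats its last valid histogram. This is a legal reactive environment, and it agrees with the process on $\mathcal G$.

**The Server's View.** By Lemma 8, we can generate $Y_m$ from the projection of $x_m$ onto $V_m$ and independent coins. This does not change the joint law of $j$ and the transcript. Let $\omega$ collect these coins and the protocol's coins. Define
$$\beta_m:=\min\Big\{\frac{(m-R)_+}t,1\Big\},\qquad O_m:=Q_m(\sigma g+\theta a\beta_me_j).$$

We claim that the transcript through round $m$ is a function of $(j,\omega,O_1,\dots,O_m)$, and that this function does not depend on $\theta$. Suppose this holds through round $m-1$. Then $\mathrm{enc}_m$ and $Q_m$ are determined, as are the $\mu$ and $\kappa$ terms of (11).

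Now $Q_kP_{l-1}$ equals $Q_k$ if $l\le k$, and zero otherwise. So for $k\le m$, applying $Q_k$ to the other terms of (11) gives
$$\alpha_m\sigma Q_kg+\theta a\beta_kQ_ke_j=\alpha_mO_k .$$
The equality holds because $\beta_k>0$ implies $\alpha_m=1$. The ranges of $Q_1,\dots,Q_m$ span a space containing $V_m$. Hence the projection of $x_m$ onto $V_m$ is determined, which proves the claim.

**Indistinguishability.** Given $(j,\omega,O_1,\dots,O_{m-1})$, the vector $P_{m-1}g$ is standard Gaussian on the range of $P_{m-1}$. This follows by induction, since $Q_m$ is fixed by the conditioning and splits that range into orthogonal parts. Thus $O_m$ has conditional law $\mathcal N(\theta a\beta_mQ_me_j,\ \sigma^2Q_m)$.

Under $\mathbb P_0$, the index $j$ is independent of $(Q_1,\dots,Q_N)$:

- In case (i), the encoders do not depend on the data.
- In case (ii), $w=1$ and $N=R+1$, so only the last round's data depend on $j$.
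- Otherwise $\theta=\kappa=0$, so no data depend on $j$.

Hence $\mathbb E_0\|Q_me_j\|_2^2\le B/D$. By the chain rule, the Kullback–Leibler divergence between the two laws of $(j,\omega,O_1,\dots,O_N)$ is
$$\frac{a^2}{2\sigma^2}\sum_{m>R}\beta_m^2\,\mathbb E_0\|Q_me_j\|_2^2\le288h^2\cdot\frac{2tB}D=\frac{576\,h^2t}{10^4R}<0.06 .$$
By Pinsker's inequality, the two joint laws of $j$, the transcript and the output are within total variation distance $0.18$.

**The Test.** Let $\hat f$ be the final output, and put
$$v:=\frac at\sum_{l=R+1}^{R+t}(P_{l-1})_{jj}\ \ge\ a\,(P_N)_{jj}.$$
Consider the event
$$\mathcal E:=\{\hat f_j>\mu+\kappa v+6\tau\}\ \cup\ \{(P_N)_{jj}<1/2\}.$$
It depends only on $j$, the transcript and the output.

Under either law, with probability at least $0.93$, the event $\mathcal G$ holds, the output is $\tau$-accurate, and $|g_j|\le3$. In that case
$$|\hat f_j-\mu-\kappa v-\theta v|\le\tau+\eta+3\sigma\le5\tau .$$
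If $(P_N)_{jj}\ge1/2$, then $v\ge12\tau$. Therefore $\mathbb P_1(\mathcal E)\ge0.93$.

On the other hand, $\mathbb E_0[1-(P_N)_{jj}]\le NB/D\le3\cdot10^{-4}$. Therefore $\mathbb P_0(\mathcal E)\le0.07+6\cdot10^{-4}$. This contradicts the total variation bound. ∎

### C.3 Proof of Theorem 6

Oblivious environments are a special case of reactive ones. So Proposition 2(b) gives $B\tau/\Delta\ge c$, and $h\ge1$ for small $\tau$. It suffices to show $h>10^{-4}H$. Suppose instead that $h\le10^{-4}H$. Then $h\le\tau^{-1/5}$, and we verify the other hypotheses of Lemma 10.

**(a)** Take $R=S$. By (9), $384\tau\sqrt D\le96\sqrt{h\tau}$, so $t\le w+96\sqrt{h\tau}/\Delta$. Then
$$h^2t\Delta\le h^2w\Delta+96\sqrt{h^5\tau}\le1 .$$
Hence $h^2t\le1/\Delta\le R$, and case (i) applies.

**(b)** Take $R=S$ again, so that $h^2t\le R$ as in (a). Now
$$384\tau\sqrt D\le96\sqrt{h\tau}\le\tau^{2/5}\le\Delta .$$
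Since $w=1$, this gives $t=1$, and case (ii) applies.

**(c)** Here $h\Delta\le\Delta^{2/3}\le1$. Take $R=\lceil1/(h\Delta)\rceil$, so that $R\le2/(h\Delta)\le S$. By (9), $D\le1/(32\ell\tau)$, which is at most $1/(384\tau)$ for small $\tau$. Therefore $t\le w+20\sqrt\tau/\Delta$, and
$$h^3t\Delta\le h^3w\Delta+20h^3\sqrt\tau\le1 .$$
Hence $h^2t\le1/(h\Delta)\le R$, and case (iii) applies.

In each case, Lemma 10 contradicts the correctness of the protocol. ∎
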